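# Reliability and Min-Cut Concentration under Positively Associated Edge Failures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the connectivity of undirected networks under dependent edge failures. Our only assumption is that the failures are positively associated, as they are for independently failing hedges (overlapping or not), monotone cascades, and ferromagnetic models. Let $u$ be the probability that an $n$-vertex network is disconnected, and let $p$ be the failure probability of its most vulnerable single cut. We prove that $p\le u\le n^2p^{1/\log_2 n}$. Hence the network stays connected with high probability once $p\le 2^{-3\log_2^2 n}$, whereas a union bound over all cuts needs $p$ to be exponentially small. For associated failures, both the exponent and the order $\log^2 n$ of this threshold are asymptotically optimal. We then consider associated random capacities. For every $\tau$, we show that the min-cut is at most $\tau$ with probability at most $n^{O(1)}p(\tau)^{\Omega(1/\log n)}$, where $p(\tau)$ is the largest probability that a fixed cut has value at most $\tau$. This is a min-cut sampling theorem that needs no independence and loses nothing in the cut value. It extends to hypergraphs and other symmetric submodular cut functions, with a loss of $1+\epsilon$ in the value and, for fixed $\epsilon$, a prefactor of $n^{O(\log\log n)}$.

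## 1 Introduction

This paper asks when a network with dependent edge failures stays connected. Suppose that a random set of edges fails in an undirected $n$-vertex multigraph. A cut *fails* if all of its edges do. We write $u$ for the probability that some cut fails, and $p$ for the largest probability that any one fixed cut fails. Trivially, $p\le u\le 2^{n-1}p$. When edges fail independently with a common probability, the upper bound improves to $O(n^2p)$ [14, 16]. Thus a network is about as reliable as its weakest cut. Much of the theory of network reliability and graph sampling rests on this principle.

Ghaffari, Karger, and Panigrahi [10] asked what happens when failures are dependent. They partitioned the edges into *hedges*, each of which fails as a unit and independently of the others. They showed that if $k$ hedges must be removed to disconnect the graph, then a survival probability of $\Omega(\log^2 n/k)$ keeps it connected. Disjoint hedges, however, leave any two edges either identical in behavior or independent. A real link depends on a duct, a power supply, and a router, each shared with a different set of links, and one failure can trigger others. A reduction from overlapping to disjoint hedges was suggested in [10], but Xu and Faragó [22] observed that it does not preserve connectivity.

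We work with the standard general notion of positive dependence. Failures are *associated* [8] if any two events that are favored by additional failures are nonnegatively correlated. This holds whenever independent causes produce failures through monotone rules [8, 11], which covers overlapping hedges, fault trees without negations, and threshold cascades. It also holds for ferromagnetic Ising models [9] and for thresholds of Gaussians with nonnegative correlations [18]. Such a distribution need not have independent parts that can be exposed in phases, and large cuts need not be less likely to fail than small ones. So neither random contraction nor cut counting applies directly.

Our first result is that the weakest cut nevertheless governs reliability. For every associated distribution,

$$p\;\le\; u\;\le\; n^2\,p^{1/\log n}. \tag{1.1}$$

(Logarithms are in base 2.) In particular, the network is connected with probability at least $1-1/n$ if $p\le 2^{-3\log^2 n}$. The bound does not depend on the number of edges, hedges, or hidden causes. As an application, we extend the connectivity threshold of [10] to overlapping hedges.

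We also show that (1.1) gives the right answer. Its exponent cannot be improved by any constant factor, even at the price of a larger polynomial in front. Moreover, there are networks with overlapping hedges that are disconnected with probability $1-o(1)$ although $p\le 2^{-(1/4-o(1))\log^2 n}$. The second logarithm in the threshold of [10] is now known to be unnecessary for disjoint hedges [5]. For general positive dependence, it is necessary and sufficient.

Two examples indicate the scope of (1.1). It needs an assumption on the distribution: if exactly one uniformly random cut of a complete graph fails, then $u=1$ and $p=1/(2^{n-1}-1)$. It is also specific to global cuts. Join $s$ and $t$ by $r$ disjoint paths of length $r$, and let edges fail independently with probability $1/2$. Every $s$-$t$ cut fails with probability at most $2^{-r}$, yet $s$ and $t$ are almost always separated.

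We next ask how well connected the network remains. Let the edges have associated random capacities, and let $p(\tau)$ be the largest probability that a fixed cut has value at most $\tau$. We prove that, for every $\tau\ge0$,

$$p(\tau)\;\le\;\Pr[\text{min-cut}\le\tau]\;\le\;2n^{33}\,p(\tau)^{1/(10\log n)}. \tag{1.2}$$

The same $\tau$ appears throughout. Thus any lower bound that holds for each cut separately with probability $1-2^{-C\log^2 n}$, for a large constant $C$, holds for the min-cut with high probability. This is a counterpart of the min-cut guarantee in Karger's sampling theorem [13] for all associated distributions. For hypergraphs, and more generally for symmetric submodular functions that depend monotonically on associated variables, we prove a version with $(1+\epsilon)\tau$ on the right and a quasi-polynomial prefactor. For the number of surviving *hedges* in a cut, which is not submodular, our bound loses a factor of $\log n$ in $\tau$. It therefore does not subsume the concentration theorem of [10] for independent hedges.

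The proofs use positive dependence to make several bad events happen together. If every pair of vertices is separated with noticeable probability, then about $\log n$ separations can be combined to isolate a single vertex, and the edges at that vertex form a fixed cut. Otherwise some pair is rarely separated, and we contract it. Combining cuts increases their value, so (1.2) needs a second idea. If the location of the cheap cut is hard to predict, then several cheap cuts in general position occur together, and they enclose a much cheaper one.

**1.1 Related Work.** The bound $u=O(n^2p)$ for independent edges goes back to Lomonosov and Polesskii [16], and bounds of this kind underlie Karger's approximation scheme for unreliability [14]. Cen, Li, and Panigrahi [3] proved $u\le n^2p$ for hyperedges that fail independently with a common probability. In [4], they name dependent failures as a direction for further work. For disjoint hedges, Chandrasekaran, Chekuri, Wang, and Zhu [5] lowered the survival probability needed for connectivity to $O(\log n/k)$. These are the closest results to ours, and all of them assume disjoint groups of edges that fail independently.

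Association was introduced by Esary, Proschan, and Walkup [8] with reliability in mind. The classical cut bounds for associated components [1] are $u\ge p$ and $u\le 1-\prod_C(1-\Pr[C\text{ fails}])$, where $C$ ranges over all minimal cuts. The gap between them can be exponential in $n$. We know of no earlier upper bound on $u$ in terms of $p$, for general associated failures, that is useful when $p=2^{-\mathrm{polylog}(n)}$. Easo, Severo, and Tassion [7] use association in the opposite regime, to give an exponentially small lower bound on the probability that a set of vertices is connected.

Groups of links with a shared risk have also been studied as optimization problems [6]. Finding the weakest cut is NP-hard when the groups overlap (see [22]), and it has no polynomial-time algorithm under the Exponential Time Hypothesis even when they do not [12]. Our results are structural, and we do not give algorithms for computing $p$ or $u$.

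Some of our tools are borrowed. Repeatedly contracting a well-connected pair is the outline of the algorithms of Nagamochi and Ibaraki [17] and Queyranne [19]. The small VC-dimension of near-minimum cuts was exploited by Kleinberg, Sandler, and Slivkins [15] for failure detection. The idea of passing from exponentially many cuts to a small set of representatives comes from [10], although our representatives are constructed differently.

**Roadmap.** Section 2 proves (1.1) and applies it to overlapping hedges. Section 3 proves (1.2), and Section 4 treats hypergraphs and submodular functions. The matching examples appear in Section 5.

## 2 Halving and Contraction for Network Reliability

In this section, we prove (1.1). We use a setting that covers all the network models of the paper at once.

Let $X=(X_1,\dots,X_m)$ be a vector of nonnegative random variables. It is *associated* if $\mathrm{Cov}(f(X),g(X))\ge0$ for all bounded, coordinatewise nondecreasing $f$ and $g$. (All functions are assumed measurable.) Independent variables are associated, and so is any collection of nondecreasing functions of associated variables [8]. An event determined by $X$ is *decreasing* if it is preserved when coordinates of $X$ are lowered. Intersections of decreasing events are decreasing, so any decreasing events $E_1,\dots,E_j$ satisfy

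$$\Pr[E_1\cap\dots\cap E_j]\ \ge\ \Pr[E_1]\cdots\Pr[E_j]. \tag{2.1}$$

This is the only property of $X$ that we use.

Let $V$ be a set of $n\ge2$ vertices, and let $L=\lfloor\log n\rfloor$. A *random cut function* assigns to each $S\subseteq V$ a value $d(S)\ge0$ that is a nondecreasing function of one associated vector $X$. We require that, for every value of $X$,

$$d(\emptyset)=0,\qquad d(S)=d(V\setminus S),\qquad d(A\cap B)\le d(A)+d(B).$$

It is *submodular* if also $d(A\cap B)+d(A\cup B)\le d(A)+d(B)$. The examples to keep in mind are the following.

- **Graphs.** $X_e$ is the capacity of edge $e$, and $d(S)$ is the total capacity of the edges crossing $S$. A failed edge has capacity $0$.
- **Graphs with terminals.** $V$ is a set of terminals in a larger graph, and $d(S)$ is the minimum capacity of a cut that separates $S$ from $V\setminus S$.
- **Hypergraphs and hedge graphs.** $X_e$ is the weight of a hyperedge or hedge $e$, and $d(S)$ is the total weight of those that cross $S$.

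All of these except hedge graphs are submodular. A *cut* is a set $S\ne\emptyset,V$. For $\tau\ge0$, define

$$u(\tau)=\Pr\Big[\min_{\text{cuts }S}d(S)\le\tau\Big],\qquad p(\tau)=\max_{\text{cuts }S}\ \Pr[d(S)\le\tau].$$

Then $p(\tau)\le u(\tau)$, and the quantities in (1.1) are $u=u(0)$ and $p=p(0)$.

**2.1 Halving.** Fix $\tau$, and consider a random cut function on $N\ge2$ vertices. For distinct vertices $s$ and $t$, let $D_{st}$ be the event that some set of value at most $\tau$ separates $s$ from $t$. This event is decreasing. Let

$$\gamma=\min_{s\ne t}\Pr[D_{st}].$$

We will show that if $\gamma$ is not too small, then some fixed vertex has a fair chance of having small degree.

For intuition, take $\tau=0$. Given a small component, we would like to pick two of its vertices and use (2.1) to separate them, which would leave a component of half the size. But the event that $s$ and $t$ lie in the same small component is not decreasing, since further failures can separate them. The remedy is to ask only that $s$ and $t$ lie in a small *union* of components. This event is preserved by further failures, and it serves equally well.

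Formally, let $F(Z,\sigma,y)$ be the event that some set $A\supseteq Z$ has $|A|\le\sigma$ and $d(A)\le y$. This event is decreasing. Let

$$a(\sigma,y)=\max_v\ \Pr[F(\{v\},\sigma,y)].$$

The function $a$ is nondecreasing in both arguments. The whole vertex set has value $0$, so $a(N,0)=1$. For $1\le\sigma<2$, we have $a(\sigma,y)=a(1,y)=\max_v\Pr[d(\{v\})\le y]$.

**LEMMA 2.1.** *With $\ell=\lfloor\log N\rfloor$, we have $\gamma\le(2N-1)\,a(1,\ell\tau)^{1/\ell}$.*

*Proof.* Assume $\gamma>0$. A set that witnesses $F(\{s\},\sigma,y)$ either equals $\{s\}$ or contains a second vertex $t$. By (2.1),

$$\Pr[F(\{s,t\},\sigma,y)]\ \le\ \gamma^{-1}\Pr[F(\{s,t\},\sigma,y)\cap D_{st}].$$

A union bound over $t$ therefore gives

$$a(\sigma,y)\ \le\ a(1,y)+\frac{N-1}{\gamma}\,\max_{s\ne t}\ \Pr[F(\{s,t\},\sigma,y)\cap D_{st}]. \tag{2.2}$$

Suppose that $A$ witnesses $F(\{s,t\},\sigma,y)$ and $B$ witnesses $D_{st}$. Each of $A\cap B$ and $A\setminus B$ contains one of $s,t$ and has value at most $y+\tau$. One of the two has size at most $\sigma/2$. Hence the maximum in (2.2) is at most $2a(\sigma/2,y+\tau)$. Setting $\beta=2(N-1)/\gamma$, we obtain, for $\sigma\ge2$,

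$$a(\sigma,y)\ \le\ (1+\beta)\,a(\sigma/2,\,y+\tau). \tag{2.3}$$

Apply (2.3) $\ell$ times, starting from $(\sigma,y)=(N,0)$. Since $1\le N/2^\ell<2$, this yields $1\le(1+\beta)^\ell a(1,\ell\tau)$. The lemma follows because $1+\beta\le(2N-1)/\gamma$. ∎

**2.2 Contraction.** To *contract* $s$ and $t$ is to merge them into one vertex, that is, to restrict $d$ to the sets that do not separate them. The result is a random cut function, and it is submodular if $d$ is.

Let $d_n=d$. For $N=n,\dots,2$, let $\gamma_N$ be the value of $\gamma$ for $d_N$, and choose a pair that attains it. If $N>2$, obtain $d_{N-1}$ by contracting this pair. The sequence depends on $\tau$ and on the distribution of $X$, but not on the outcome of $X$. Every vertex of every $d_N$ is therefore a fixed cut of $d$.

**LEMMA 2.2.** $u(\tau)\le\sum_{N=2}^n\gamma_N$.

*Proof.* Suppose that a cut $S$ has $d(S)\le\tau$. Let $N\ge2$ be the smallest index for which $S$ is a union of vertices of $d_N$. Then $S$ separates the pair chosen in $d_N$, so the event $D_{st}$ occurs for that pair in $d_N$. Take a union bound over $N$. ∎

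By Lemma 2.1, $\gamma_N\le(2N-1)\,p(L\tau)^{1/L}$ for every $N$. Since $\sum_{N=2}^n(2N-1)<n^2$, we obtain the main result of this section.

**THEOREM 2.1.** *Every random cut function on $n$ vertices satisfies $u(\tau)\le n^2\,p(L\tau)^{1/L}$ for all $\tau\ge0$. In particular, under any associated distribution of edge, hyperedge, or hedge failures,*

$$p\ \le\ u\ \le\ n^2\,p^{1/\lfloor\log n\rfloor}.$$

The proof uses only the vertices of $d_n,\dots,d_2$. These form a laminar family of at most $2n-2$ cuts, and the maximum that defines $p$ may be restricted to them. Also, for a graph with terminals, $n$ is the number of terminals, and the size of the surrounding graph plays no role.

We now apply the theorem to overlapping hedges. Here an edge survives only if all the hedges that contain it survive.

**COROLLARY 2.1.** *Suppose that every edge lies in at least one and at most $\Delta$ hedges, and that at least $k$ hedges must be removed to disconnect the graph. Let the hedges survive independently with probability $q$. If $kq^\Delta\ge3\Delta\ln n\log n$, then the graph stays connected with probability at least $1-1/n$.*

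*Proof.* The survival indicators of the edges are nondecreasing functions of independent variables, so they are associated. Fix a cut, and choose a maximal set $M$ of its edges such that no two share a hedge. By maximality, the at most $\Delta|M|$ hedges that meet $M$ cover the cut. Hence $|M|\ge k/\Delta$. The edges of $M$ survive independently, each with probability at least $q^\Delta$. Thus $p\le\exp(-kq^\Delta/\Delta)\le n^{-3\log n}$, and Theorem 2.1 applies. ∎

For $\Delta=1$, this is the threshold of [10]. The dependence on $kq^\Delta$ cannot be avoided: two vertices joined by $k$ parallel edges, each with $\Delta$ hedges of its own, stay connected with probability at most $kq^\Delta$.

## 3 The Min-cut under Associated Capacities

For $\tau>0$, Theorem 2.1 loses a factor of $L$ in the cut value, because every halving adds $\tau$. In this section, we remove this loss entirely for graphs. We first reduce it to a factor of 3, and then show how to recover that factor.

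**3.1 Halving at Bounded Value.** When a set is split, submodularity lets the parts share its old value, so that they do not each inherit all of it.

**FACT 3.1.** *If $d$ is submodular and $P_1,\dots,P_z$ partition $V$, then every $A\subseteq V$ satisfies*

$$\sum_i d(A\cap P_i)\ \le\ d(A)+\sum_i d(P_i).$$

*Proof.* Let $A_i=A\cup P_1\cup\dots\cup P_i$. Since $A_{i-1}\cap P_i=A\cap P_i$, submodularity gives $d(A\cap P_i)\le d(P_i)+d(A_{i-1})-d(A_i)$. Sum over $i$, and use $A_0=A$ and $d(A_z)=d(V)=0$. ∎

So if the smaller part of a split is expensive, then the larger part is cheap, and we can afford to split it again.

**LEMMA 3.1.** *Every submodular random cut function satisfies $u(\tau)\le n^2\,p(3\tau)^{1/(2L)}$.*

*Proof.* Consider one of the contracted functions $d_N$, and use the notation of Section 2.1, with $\gamma>0$ and $\sigma\ge2$. Suppose that $A$ witnesses $F(\{s,t\},\sigma,3\tau)$ and $B$ witnesses $D_{st}$. By Fact 3.1,

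$$d(A\cap B)+d(A\setminus B)\ \le\ d(A)+2d(B)\ \le\ 5\tau.$$

So either the smaller part has value at most $3\tau$, or the larger part has value at most $2\tau$. Each part contains $s$ or $t$. Inequality (2.2) now gives

$$a(\sigma,3\tau)\ \le\ a(\sigma/2,3\tau)+\beta\big(a(\sigma/2,3\tau)+a(\sigma,2\tau)\big).$$

By (2.3), $a(\sigma,2\tau)\le(1+\beta)\,a(\sigma/2,3\tau)$. Substituting,

$$a(\sigma,3\tau)\ \le\ (1+\beta)^2\,a(\sigma/2,3\tau).$$

Applying this $\ell$ times from $\sigma=N$ yields $1\le(1+\beta)^{2\ell}\,p(3\tau)$. Hence $\gamma_N\le(2N-1)\,p(3\tau)^{1/(2L)}$, and Lemma 2.2 completes the proof. ∎

**3.2 Shattering.** Consider the location of a cut of value at most $\tau$, when there is one. If only polynomially many locations are likely, then one of them has probability comparable to $u(\tau)$, and we are done. Otherwise, we will find several cheap cuts that cross each other in every possible way. They divide the graph into so many cells that one cell has value at most $\tau/3$, and Lemma 3.1 can then be applied at $\tau/3$.

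A family $\mathcal A$ of sets *shatters* $Z$ if every subset of $Z$ equals $B\cap Z$ for some $B\in\mathcal A$. We use the following theorem of Sauer and Shelah.

**FACT 3.2 ([20, 21]).** *If a family of subsets of a set of size $w\ge2$ shatters no set of size $z$, then it has at most $\sum_{i<z}\binom wi\le w^z$ members.*

To apply (2.1), we need every pattern on a shattered set to have noticeable probability. The next lemma arranges this.

**LEMMA 3.2.** *Let $d$ be a random cut function with $u(\tau)>0$. Let $z\ge4$ be an integer, and let $\eta=u(\tau)/(2n^z)$. There is a fixed family $\mathcal A$ of cuts with the following properties.*

*(a) If $\mathcal A$ shatters no set of size $z$, then $\eta\le p(\tau)$.*

*(b) If $\mathcal A$ shatters a set $Z$ of size $z$, then for every $Y\subseteq Z$, the decreasing event*

$$D(Z,Y)=\{\text{some }B\in\mathcal A\text{ has }B\cap Z=Y\text{ and }d(B)\le\tau\}$$

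*has probability at least $\eta$.*

*Proof.* Order the cuts arbitrarily. Let the *weight* of a cut be the probability that it is the first cut of value at most $\tau$. Each weight is at most $p(\tau)$, and the weights sum to $u(\tau)$.

Start with the cuts of positive weight. Call a pair $(Z,Y)$ with $Y\subseteq Z$ and $|Z|=z$ *light* if the remaining cuts $B$ with $B\cap Z=Y$ have total weight strictly between $0$ and $\eta$. While there is a light pair, delete all of its cuts. Let $\mathcal A$ be the family that remains.

Each pair is used at most once, and there are $\binom nz2^z\le n^z$ pairs. So the deleted weight is at most $u(\tau)/2$, and $\mathcal A$ has weight at least $u(\tau)/2$. In case (a), Fact 3.2 gives $|\mathcal A|\le n^z$, so some cut has weight at least $\eta$. In case (b), the cuts $B\in\mathcal A$ with $B\cap Z=Y$ have positive total weight. Since no pair is light, this weight is at least $\eta$, and it is a lower bound on $\Pr[D(Z,Y)]$. ∎

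Sets $B_1,\dots,B_h$ divide $V$ into $2^h$ *cells*, some possibly empty. A cell is obtained by choosing $B_i$ or its complement for each $i$ and intersecting the choices.

**LEMMA 3.3.** *In Lemma 3.2, suppose that $z=2^h$ and that $\mathcal A$ shatters a set $Z$ of size $z$. Then there is a decreasing event $H_Z$, of probability at least $\eta^h$, on which there are $B_1,\dots,B_h\in\mathcal A$ of value at most $\tau$ such that every cell contains a vertex of $Z$.*

*Proof.* Label the vertices of $Z$ by the $2^h$ strings of $h$ bits. Let $Y_i$ consist of the vertices whose $i$th bit is 1. Take $H_Z=\bigcap_iD(Z,Y_i)$ and apply (2.1). ∎

We can now prove (1.2). We have not tried to optimize the constants.

**THEOREM 3.1.** *In an $n$-vertex graph with associated nonnegative edge capacities, for every $\tau\ge0$,*

$$p(\tau)\ \le\ u(\tau)\ \le\ 2n^{33}\,p(\tau)^{1/(10L)}.$$

*The same holds for the cut function on $n$ terminals in a graph of any size.*

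*Proof.* Assume $u(\tau)>0$, and apply Lemma 3.2 with $z=32$. It suffices to show that $\eta\le n\,p(\tau)^{1/(10L)}$. This is immediate if $\mathcal A$ shatters no set of size 32.

Otherwise, apply Lemma 3.3 with $h=5$. With probability at least $\eta^5$, there are five cuts of value at most $\tau$ whose 32 cells are all nonempty. An edge between two cells crosses one of the five cuts, and it contributes to the values of exactly two cells. The values of the cells therefore sum to at most $10\tau$, and some cell has value at most $10\tau/32\le\tau/3$. With terminals, apply this count to five cuts of the larger graph that attain $d(B_1),\dots,d(B_5)$. Each of their cells contains a terminal, so the conclusion is the same.

Thus, by Lemma 3.1,

$$\eta^5\ \le\ u(\tau/3)\ \le\ n^2\,p(\tau)^{1/(2L)}.$$

Taking fifth roots completes the proof. ∎

**COROLLARY 3.1.** *Suppose that the edge capacities are associated, and that each fixed cut has value at most $\tau$ with probability at most $2^{-350\log^2n}$. Then the min-cut exceeds $\tau$ with probability at least $1-1/n$.*

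The corollary turns a tail bound for a single cut into a sampling theorem. For example, in the setting of Corollary 2.1, a Chernoff bound for the edges of $M$ shows that the surviving graph has edge connectivity at least $(1-\epsilon)kq^\Delta/\Delta$ with high probability, provided that $kq^\Delta\ge C\Delta\epsilon^{-2}\log^2n$ for a large constant $C$. Here is an example that has no hedges at all.

**COROLLARY 3.2.** *Let $X_e=\max(Y_e,0)$, where $Y$ is a Gaussian vector with nonnegative covariances. Let $\mu_S$ and $\sigma_S$ be the mean and standard deviation of the sum of $Y_e$ over the edges crossing $S$. With probability at least $1-1/n$, the min-cut is at least*

$$\min_{\text{cuts }S}\ (\mu_S-23\,\sigma_S\log n).$$

*Proof.* The vector $Y$ is associated by Pitt's theorem [18], and hence so is $X$. For any $\tau\ge 0$ below the stated minimum, the Gaussian tail bound gives $p(\tau)\le\exp(-23^2\log^2n/2)\le2^{-350\log^2n}$. Apply Corollary 3.1, and let $\tau$ increase to the minimum. ∎

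## 4 Hypergraphs and Submodular Cut Functions

In the proof of Theorem 3.1, an edge contributes to only two cells. A hyperedge can contribute to all of them, so in a hypergraph the cells need not be cheaper than the cuts that create them. In this section, we show that it is enough for the cells to be no more expensive on average. Throughout, $d$ is any submodular random cut function.

Fix $\epsilon\in(0,1]$, and set

$$h=\lceil\log(4/\epsilon)\rceil,\qquad z=2^h,\qquad r=hL.$$

**4.1 Splitting into Cells.** We first show that a set can be halved while its value stays within $(1+\epsilon)\tau$, provided that we can split it into $z$ parts at once.

**LEMMA 4.1.** *Suppose that $B_1,\dots,B_h$ have value at most $\tau$, that $d(A)\le(1+\epsilon)\tau$, and that $A$ meets all $z$ cells. Then some cell $P$ satisfies $|A\cap P|\le|A|/2$ and $d(A\cap P)\le(1+\epsilon)\tau$.*

*Proof.* For nonempty $I\subseteq\{1,\dots,h\}$, let $\Sigma(I)$ be the total value of the $2^{|I|}$ cells of the sets $B_i$ with $i\in I$. We claim that $\Sigma(I)\le2^{|I|}\tau$. For $|I|=1$, this follows from symmetry.

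For larger $I$, we use the inequality

$$d(S\setminus T)+d(T\setminus S)\ \le\ d(S)+d(T),$$

which follows from symmetry and from submodularity applied to $S$ and $V\setminus T$. Choose distinct $i,j\in I$, and let $Q$ be a cell of the sets indexed by $I\setminus\{i,j\}$. (If there are no such sets, $Q=V$.) Apply the inequality to all four choices of

$$S\in\{Q\cap B_i,\ Q\setminus B_i\},\qquad T\in\{Q\cap B_j,\ Q\setminus B_j\}.$$

Each of the four parts into which $B_i$ and $B_j$ divide $Q$ appears twice on the left. Each choice of $S$ and each choice of $T$ appears twice on the right. Summing over $Q$ gives $\Sigma(I)\le\Sigma(I\setminus\{j\})+\Sigma(I\setminus\{i\})$, and the claim follows by induction.

By the claim and Fact 3.1, the $z$ sets $A\cap P$ have total value at most $(z+1+\epsilon)\tau$. At least $z-1$ of them have size at most $|A|/2$. One of these has value at most

$$\frac{z+1+\epsilon}{z-1}\,\tau\ \le\ (1+\epsilon)\tau,$$

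where we used $\epsilon z\ge4\ge2+2\epsilon$. ∎

**4.2 Representatives.** Assume $u(\tau)>0$, and take $\mathcal A$ and $\eta$ from Lemma 3.2. Call a set *thick* if it contains a set of size $z$ that is shattered by $\mathcal A$, and *thin* otherwise. Lemmas 3.3 and 4.1 let us keep halving a set for as long as it is thick. We now show that the process has few places to stop.

If $V$ is thin, then Lemma 3.2(a) already bounds $u(\tau)$. So assume that $V$ is thick. Let $\mathcal I_j$ be the family of nonempty intersections of at most $j$ sets, each of which is a member of $\mathcal A$ or the complement of one. The intersection of no sets is $V$. We call the thin members of $\mathcal I_r$ the *representatives*. They are fixed cuts.

**LEMMA 4.2.** *There are at most $n^{w_0+1}$ representatives, where $w_0=4zr\log(2zr)$.*

*Proof.* We adapt the usual bound on the VC-dimension of intersections [2]. Suppose that the representatives shatter a set $W$ of size $w\ge2$. Then some representative contains $W$, so $W$ is thin. By Fact 3.2, the members of $\mathcal A$ have at most $w^z$ distinct intersections with $W$. The members of $\mathcal I_r$ therefore have at most $(2w^z+1)^r\le w^{2zr}$ distinct intersections with $W$.

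Hence $2^w\le w^{2zr}$, that is, $w\le b\log w$ for $b=2zr$. As $b\ge4$, this implies $w\le2b\log b=w_0$. Now apply Fact 3.2 to the family of representatives. ∎

**LEMMA 4.3.** *Let $K=n^z\eta^{-h}$. With probability at least $1/(2K^L)$, some representative has value at most $(1+\epsilon)\tau$.*

*Proof.* Call this event $R$. For $0\le j\le L$, let $E_j$ be the event that some thick $A\in\mathcal I_{jh}$ has $|A|\le n/2^j$ and $d(A)\le(1+\epsilon)\tau$. The event $E_0$ is certain, with $A=V$. The event $E_L$ is impossible, since a thick set has at least four vertices.

Let $j<L$. For each set $Z$ of size $z$ that is shattered by $\mathcal A$, let $E_j(Z)$ be the event that $E_j$ has a witness containing $Z$. These events are decreasing, there are at most $n^z$ of them, and their union is $E_j$.

If both $E_j(Z)$ and $H_Z$ occur, then Lemma 4.1 produces a member of $\mathcal I_{(j+1)h}$ of size at most $n/2^{j+1}$ and value at most $(1+\epsilon)\tau$. This set is either thick or a representative. By (2.1) and Lemma 3.3,

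$$\eta^h\Pr[E_j(Z)]\ \le\ \Pr[E_{j+1}]+\Pr[R].$$

Summing over $Z$ gives $\Pr[E_j]\le K(\Pr[E_{j+1}]+\Pr[R])$. Since $K\ge2$, it follows that

$$1\ \le\ (K+K^2+\dots+K^L)\Pr[R]\ \le\ 2K^L\Pr[R].\qquad ∎$$

**THEOREM 4.1.** *Let $d$ be a submodular random cut function on $n$ vertices, for instance the cut function of a hypergraph with associated hyperedge weights. For all $\tau\ge0$ and $\epsilon\in(0,1]$,*

$$u(\tau)\ \le\ n^{O(\epsilon^{-1}\log(2L/\epsilon))}\cdot p\big((1+\epsilon)\tau\big)^{1/(L\lceil\log(4/\epsilon)\rceil)}.$$

*Proof.* Assume $u(\tau)>0$, and write $p'=p((1+\epsilon)\tau)$. If $V$ is thick, then Lemmas 4.2 and 4.3 and a union bound give $1\le2K^Ln^{w_0+1}p'$. Since $K^L=n^{zL}\eta^{-r}$, this implies

$$\eta^r\ \le\ n^{zL+w_0+2}\,p'.$$

The same inequality holds if $V$ is thin, because then $\eta\le p(\tau)\le p'$. Therefore

$$u(\tau)=2n^z\eta\ \le\ n^{2z+2+4z\log(2zr)}\,(p')^{1/r}.$$

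The theorem follows from $z<8/\epsilon$ and $r\le zL$. ∎

For fixed $\epsilon$, the min-cut thus exceeds $\tau$ with high probability if each fixed cut exceeds $(1+\epsilon)\tau$ except with probability $2^{-C_\epsilon\log^2n\log\log n}$. We do not know whether a similar statement holds for the number of surviving hedges in a cut when the hedges themselves are dependent.

## 5 Lower Bounds

In this section, we show that the exponent in Theorem 2.1 and the resulting $\log^2n$ threshold are asymptotically optimal, already for overlapping hedges that fail independently. Taking $\tau=0$ shows that the exponent in Theorem 3.1 is optimal up to a constant factor.

**5.1 The Construction.** The halving argument combines about $\log n$ separations to isolate a vertex. We construct a network in which one failure disconnects the graph at a random place, but nearly $\log n$ failures are needed before any fixed cut is likely to be affected.

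For $N\ge2$ and $0<\mu\le1$, let $G(N,\mu)$ be the complete graph on $N$ vertices, with one hedge for each of the $2^N$ vertex subsets $S$. The hedge of $S$ consists of the edges that cross $S$. Each hedge independently receives a Poisson number of *shocks* with mean $\mu2^{-N}$, and it fails if it receives at least one.

**5.2 The Analysis.** We first bound $u$ and $p$ for one copy of this network.

**LEMMA 5.1.** *In $G(N,\mu)$, we have $u\ge1-e^{-\mu/2}$, and $p\le\mu^\ell+\exp(-N/2^\ell)$ for every integer $\ell\ge1$.*

*Proof.* At least half of the vertex subsets are cuts, and a shock to any of these disconnects the graph. This gives the bound on $u$.

The total number $J$ of shocks is Poisson with mean $\mu$, so $\Pr[J\ge\ell]\le\mu^\ell/\ell!\le\mu^\ell$. Given $J=j<\ell$, the shocks fall on $j$ independent uniformly random subsets. Label each vertex by its membership in these subsets. The labels are independent and uniform in $\{0,1\}^j$, and an edge survives exactly when its endpoints have the same label.

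Fix a cut and a vertex $v$ on its smaller side. For the cut to fail, none of the at least $N/2$ vertices on the other side may have the label of $v$. This has probability at most $(1-2^{-j})^{N/2}\le\exp(-N/2^\ell)$. ∎

**THEOREM 5.1.** *The following hold for $n$-vertex graphs with independently failing, overlapping hedges.*

*(a) For all constants $c,\delta>0$ and all large $n$, there is such a graph with $u>n^c\,p^{(1+\delta)/\log n}$.*

*(b) There are such graphs with $u=1-o(1)$ and $p\le2^{-(1/4-o(1))\log^2n}$.*

*Proof.* For (a), take $G(n,\mu)$ with $\mu=2^{-\log^2n}$, and let $\ell=\lfloor\log n-4\log\log n\rfloor$. Then $\exp(-n/2^\ell)\le\exp(-\log^4n)\le\mu^\ell$, so $p\le2\mu^\ell$. Since $n^c=\mu^{-o(1)}$, we get

$$n^c\,p^{(1+\delta)/\log n}\ \le\ \mu^{1+\delta-o(1)},$$

whereas $u\ge\mu/4$.

For (b), let $N=\lfloor\sqrt n\rfloor$ and $\mu=(\log^2N)/N$. Take $N$ independent copies of $G(N,\mu)$ that share one vertex and are otherwise disjoint. Attach any remaining vertices by edges that never fail. The graph is disconnected if any copy is, so $u\ge1-e^{-N\mu/2}=1-o(1)$.

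Every cut either splits some copy or contains an edge that never fails. Hence Lemma 5.1, with $\ell=\lfloor\log N-3\log\log N\rfloor$, gives

$$p\ \le\ \mu^\ell+\exp(-\log^3N)\ =\ 2^{-(1-o(1))\log^2N}\ =\ 2^{-(1/4-o(1))\log^2n}.\qquad ∎$$

Together, Theorems 2.1 and 5.1 show that the value of $\log(1/p)$ needed to guarantee connectivity with high probability under associated failures is $\Theta(\log^2n)$, with a leading constant between $1/4$ and $2$. The examples use a superpolynomial number of hedges. We leave open whether $O(\log n)$ suffices when the number of edges and overlapping hedges is polynomial, or when the failures satisfy the stronger lattice condition of [9].
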